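\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bone}{\mathbf{1}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\norm}[1]{\Vert#1\Vert}
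\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Risk}{Risk}
\def\trans{^{\rm T}}

\title{Minimax Optimality of Column Means for Calibration in Transductive Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transductive matrix completion predicts missing responses with the help of an incomplete feature matrix. Calibration equations for the features have been proposed as a way to lower its error by a constant factor. In this paper, we bound what any fixed calibration can achieve with any estimator, including its effect on the leading constant. With $n$ instances and features of rank $r$, no $q$ equations outperform the column means by more than $\widetilde O(qr/n)$ in minimax prediction risk, if the column means are allowed slightly more observations. This holds for exponential family responses and for linear or nonlinear links between features and targets. For Gaussian models closed under signed averaging of rows, $o(n/(r+\log n))$ equations change the minimax risk only by a factor $1-o(1)$. A family of examples shows that the remainder $qr/n$ and the threshold $n/r$ are both sharp up to logarithmic factors.
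\end{abstract}

\section{Introduction}

Data collected for several learning tasks usually contain features and responses of mixed types, and many entries of both are missing. Exact aggregates of the features are often available from a census or a register. One would like to know how much such aggregates improve prediction, and which ones are worth obtaining.

Matrix completion (MC) estimates missing entries under a low-rank assumption. Minimax lower bounds were obtained in \cite{KLT,NW}, and in \cite{Lafond} for exponential family noise. Responses of several types were treated in \cite{AK}. Goldberg et al.\ (2010) \cite{Goldberg} completed features and labels jointly. Side information in the form of known subspaces or covariates was studied in \cite{XJZ,Chen,ACY}.

Calibration \cite{DS} is the standard way to use aggregates in survey sampling. Wang, Zhang, Mao and Wang (2023) \cite{WZMW} brought it to MC, and theirs is the work closest to ours. They assume that $\bA\bX=\bB$ is known for the feature matrix $\bX$, and they report a constant-factor improvement of their uniform error bound. The argument for this gain uses $\sigma_{\min}(\bA)\norm{\bT}_F\le\norm{\bA\bT}_F$ with $\sigma_{\min}(\bA)>0$. That inequality requires $\bA$ to have a trivial kernel, in which case the features are already known. It does not cover the column means used in their experiments. The usual packing lower bounds cannot decide whether a constant-factor gain exists, since they lose constant factors themselves.

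In this paper, we compare the minimax risks under different calibrations directly, without computing any of them. As an illustration, suppose that a movie platform can obtain $q$ weighted totals of its users' features, with weights of its choice fixed in advance. One choice is the plain average. We show that in the worst case no other choice does appreciably better until $q$ is large. Our results are as follows.
\begin{itemize}
\item[(i)] In every model closed under averaging of instances, the column means are optimal among $q$ equations, up to slightly more observations and a remainder $\widetilde O(qr/n)$ (Theorem~\ref{T1}).
\item[(ii)] If signed averages are allowed, the remainder is a vanishing fraction of the total risk whenever $q(r+\log n)=o(n)$ (Theorem~\ref{T2}). For Gaussian noise, the ratio of the calibrated and uncalibrated minimax Frobenius risks then tends to one. For the matrix class of \cite{WZMW}, this holds at every rank and sampling rate when $q\log(nD)=o(n)$, where $D$ is the number of columns (Theorem~\ref{T3}).
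\item[(iii)] The remainder in (i) and the threshold $n/r$ in (ii) are sharp up to logarithms (Theorem~\ref{T4}).
\end{itemize}
Methodologically, we rearrange the rows of a hard instance and alter a few of them, so that the calibration equations hold exactly and reveal only the column means. We then show that the rearrangement carries little information about the instance.

\textit{Notations}. We write $[n]=\{1,\ldots,n\}$ and $\bJ=\bone\bone\trans/n$, and assume $n\ge2$. The rows of $\bM$ are $m_1,\ldots,m_n$, regarded as column vectors, and $\norm{\bM}_\infty$ is its largest absolute entry. Entropy, mutual information and Kullback--Leibler divergence are $H$, $I$ and $\KL$. The symbol $\widetilde O$ hides logarithms. Positive constants $c,C$ depend only on the quantities $\alpha,L_\alpha,U_\alpha,\Lambda$ introduced below.

\section{Model and Minimax Risk}

A model is a set $\cC$ of matrices $\bM=[\bX,\bZ]\in\R^{n\times D}$, where $\bX\in\R^{n\times d}$ holds the features and $\bZ$ the targets. The entries $e=(i,j)$ generate independent variables $Y_e$ with densities
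\[
h_j(y)\exp\{yM_e-g_j(M_e)\}
\]
and means $\mu_e=g_j'(M_e)$. A \emph{sample at rate $p$}, denoted by $O^p$, reveals each $Y_e$ independently with probability $p$. We write $O^p_{-e}$ for the sample with entry $e$ deleted.

The transductive task is to predict missing entries in a set $\cJ\subseteq[D]$ of columns, such as the target columns. A predictor is a family of functions $\hat\mu_e(O^p_{-e})$, and
\[
\Risk(\hat\mu,\bM)=\frac1{nD}\sum_{e\in[n]\times\cJ}\E\{\hat\mu_e(O^p_{-e})-\mu_e\}^2 .
\]
For $p<1$, this is the expected squared error on the missing entries of these columns, divided by $(1-p)nD$. For a calibration matrix $\bA$ with $n$ columns, the minimax risk is
\[
\cR_{\bA}(p)=\sup_{\bB}\ \inf_{\hat\mu}\ \sup_{\bM\in\cC:\ \bA\bX=\bB}\Risk(\hat\mu,\bM),
\]
where $\bB$ ranges over the attainable values. Thus the predictor may use $\bA$, $\bB$ and $\cC$ in any way. We write $\cR_\mean$ for $\bA=\bone\trans/n$ and $\cR_0$ for $\bA=\mathbf 0$. A bar, as in $\bar\cR_\bA$, indicates $\cJ=[D]$.

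When $Y_e\sim N(M_e,1)$ for all $e$, we also use the Frobenius loss of \cite{WZMW}:
\[
\cF_\bA(p)=\sup_{\bB}\ \inf_{\widehat\bM}\ \sup_{\bM\in\cC:\ \bA\bX=\bB}\frac1{nD}\E\norm{\widehat\bM(O^p)-\bM}_F^2 .
\]
Again $\cF_0$ denotes the risk without calibration.

\section{Theoretical Limits}

We use the following assumptions, in which $r\ge1$ is an integer.

\begin{assumption}\label{A1}
Every $\bM\in\cC$ has $\norm{\bM}_\infty\le\alpha$, and $0<L_\alpha\le g_j''\le U_\alpha$ on $[-\alpha,\alpha]$ for all $j$.
\end{assumption}

\begin{assumption}\label{A2}
Every $\bM=[\bX,\bZ]\in\cC$ has $\rank(\bX)\le r$. For each such $\bM$ and each doubly stochastic $\bT$, there is $\bM'=[\bT\bX,\bZ']\in\cC$ with $\norm{m_i'-m_j}_\infty\le\Lambda(1-T_{ij})$ for all $i,j\in[n]$.
\end{assumption}

\begin{assumption}\label{A3}
Every $\bM\in\cC$ has $\rank(\bM)\le r$, and $\bT\bM\in\cC$ whenever all rows of $\bT\in\R^{n\times n}$ have $\ell_1$ norm at most one.
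\end{assumption}

Assumption~\ref{A1} is also made in \cite{WZMW}, and it covers Gaussian, Bernoulli and Poisson columns. Assumption~\ref{A2} says that instances can be relabeled and their features averaged. It allows nonnegative factors and arbitrary restrictions on the factor loadings, and it places no condition on the rank of $\bZ$. For a linear link $\bZ=\bX\mathbf W$ one takes $\bM'=\bT\bM$ and $\Lambda=2\alpha$. For a nonlinear link $z_i=t(x_i)$, with $t$ in any family that is uniformly Lipschitz in the maximum norm, one applies $t$ to the rows of $\bT\bX$. Assumption~\ref{A3} is stronger. It holds for the class of \cite{WZMW},
\[
\cC_r=\{\bM:\ \rank(\bM)\le r,\ \norm{\bM}_\infty\le\alpha\},
\]
and for its subclasses $\bZ=\bX\mathbf W$ with $\mathbf W$ in any given set.

The first theorem compares an arbitrary calibration with the column means.

\begin{theorem}\label{T1}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. For every $\bA$ of rank $q\ge1$, every $p\in(0,1/2]$ and every $\eps\in(0,1]$,
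\[
\cR_\bA(p)\ \ge\ \cR_\mean\{(1+\eps)p\}-\frac{Cqr\log(nD)}{\eps n}\left(1+\frac{\log n}{pD}\right).
\]
\end{theorem}

The coefficient of $\cR_\mean$ is exactly one. The theorem also holds separately for each value of the column means, because fixing them preserves Assumption~\ref{A2}. For comparison, the main term of the error bound in \cite{WZMW} is $r/\{p(n\wedge D)\}$. If $pD\ge\log n$ and $\eps$ is fixed, the remainder is of smaller order when $qp(n\wedge D)\log(nD)=o(n)$. In the sparse regime where $p(n\wedge D)$ is polylogarithmic, this allows $q$ to be within logarithmic factors of $n$.

Under Assumption~\ref{A3}, the remainder can be made proportional to the risk. Let
\[
\omega=r+\log n,\qquad \gamma=(q\omega/n)^{1/3}.
\]
When $\cC=\cC_r$, the next two theorems also hold with $\omega=1+\log(nD)$.

\begin{theorem}\label{T2}
Suppose that Assumptions \ref{A1} and \ref{A3} hold. Let $\bA$ have rank $q\ge1$, and let $p\in(0,1/2]$ and $\eps\in(0,1]$.
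\begin{itemize}
\item[(a)] We have $\cR_\bA(p)\ge\cR_\mean\{(1+\eps)p\}-C\gamma\eps^{-1}\bar\cR_\mean(p)$.
\item[(b)] If every column is Gaussian or Bernoulli with the logit link, then
\[
\cR_\bA(p)\ge\cR_0\{(1+\eps)p\}-C\gamma\eps^{-1}\bar\cR_0(p).
\]
\end{itemize}
\end{theorem}

For Gaussian noise, the extra observations are not needed.

\begin{theorem}\label{T3}
Suppose that Assumptions \ref{A1} and \ref{A3} hold and $Y_e\sim N(M_e,1)$ for all $e$. For every $\bA$ of rank $q\ge1$ and every $p\in(0,1]$,
\[
\left\{1-C\left(\frac{q\omega}{n}\right)^{1/6}\right\}\cF_0(p)\ \le\ \cF_\bA(p)\ \le\ \cF_0(p).
\]
\end{theorem}

Over $\cC_r$, therefore, a constant-factor gain in minimax risk needs at least of order $n/\log(nD)$ equations. This conclusion also applies to the feature error alone, with Gaussian features and any response distributions. Indeed, that minimax error is the same as in the problem with $D=d$: the estimator may ignore the responses, and the adversary may take $\bZ=\mathbf 0$. Since $n$ equations make the feature error zero, the required number of equations is determined up to a logarithm.

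\section{Examples}

The column means cannot be dropped from Theorem~\ref{T1}. If $\bZ=\bX$ and all rows equal one unknown vector in $[-1,1]^d$, then $\cR_\mean=0<\cR_0$.

We next construct models in which further equations help almost as much as the theorems permit. Let $r$ be a power of two, and let $\chi_1,\ldots,\chi_r\in\{\pm1\}^r$ be orthogonal. Let $s\ge4$ be even with $sr\le n$, and put $d=rn^2$ and $D=2d$. The model $\cC_{r,s}$ consists of all $\bM=[\bX,\bX]$ with
\begin{equation}\label{example}
\bX=\sum_{k=1}^r u_k(\chi_k\otimes v_k)\trans,\qquad
\max_{i\in[n]}\sum_{k=1}^r|u_k(i)|\le1,\qquad \sum_{k=1}^r\norm{u_k}_1\le sr,
\end{equation}
where $u_k\in\R^n$ and $v_k\in\{\pm1\}^{n^2}$. The noise is standard Gaussian, and $\cJ$ is the set of target columns. Assumptions \ref{A1} and \ref{A2} hold with $\alpha=1$ and $\Lambda=2$. If $sr=n$, the last constraint in \eqref{example} is redundant, and Assumption~\ref{A3} holds as well.

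\begin{theorem}\label{T4}
Let $\cC=\cC_{r,s}$ and $p=1/(sr)$. For each $q\in[n]$ there is $\bA\in\R^{q\times n}$ such that
\[
\cR_\mean(2p)\ge2^{-9}\,\frac{sr}{n},\qquad
\cR_\bA(p)\le\bar\cR_\bA(p)\le C\,\frac{sr}{n}\left\{\frac{s\log(en/q)}{q}\right\}^{1/2}.
\]
\end{theorem}

Three choices of $s$ are informative.

1. For $C\log n\le q\le n/r$, let $s$ be the largest even integer below $cq/\log n$. Then
\[
\cR_\mean(2p)-\cR_\bA(p)\ge\frac{c'qr}{n\log n}
\]
for a constant $c'>0$. Here $pD\ge n$ and $\log(nD)\le C\log n$, so the remainder in Theorem~\ref{T1} is sharp up to a factor $\log^2n$.

2. Let $s=n/r$. Then $\cR_\mean(2p)\ge2^{-9}$, whereas $\bar\cR_\bA(p)\to0$ if $qr/\{n\log(er)\}\to\infty$. Since $\cF_\bA(p)\le\bar\cR_\bA(p)$ and $\cF_0(p)\ge(1-p)\cR_\mean(2p)$, we also have $\cF_\bA/\cF_0\to0$. By Theorem~\ref{T3}, the same ratio tends to one for every $\bA$ if $q(r+\log n)/n\to0$. The transition in this model thus occurs at $q=n/r$, up to logarithms.

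3. Let $r=1$ and $s=4$. The zero predictor gives $\bar\cR_\mean\le4/n$, so the conclusion of Theorem~\ref{T2}(a) fails when $\log n\ll q\ll n/\log n$. Hence Assumption~\ref{A3} cannot be replaced by Assumption~\ref{A2} in that theorem.

\section{Conclusion}

We have shown that the column means are an asymptotically optimal calibration for a wide class of transductive MC models. In Gaussian models closed under signed averaging, even the leading constant of the minimax risk is unaffected until there are about $n/r$ equations, and this threshold is attained. These statements concern the worst case for a fixed $\bA$ under uniform sampling. They do not exclude gains at particular matrices or for particular estimators, such as those seen in the simulations of \cite{WZMW}. We do not claim that the logarithmic factors or the exponent $1/6$ are optimal.

\newpage
\appendix
\numberwithin{equation}{section}

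\section*{Appendix}
The proofs are arranged as follows.
\begin{itemize}
\item Section \ref{SA} reduces minimax risks to Bayes risks.
\item Sections \ref{SB}--\ref{SE} prove Theorems \ref{T1}--\ref{T4}.
\item Section \ref{SF} contains three lemmas used in these proofs.
\end{itemize}

\section{PRELIMINARY}\label{SA}

Let $P_\bM$ be the law of a sample of $\bM$ at rate $p$. For matrices with entries in $[-\alpha,\alpha]$, Assumption~\ref{A1} gives
\begin{equation}\label{kl}
\KL(P_\bM\,\|\,P_{\bM'})\le\tfrac12U_\alpha\,p\,\norm{\bM-\bM'}_F^2 .
\end{equation}
We restrict predictions in column $j$ to $g_j'([-\alpha,\alpha])$, which cannot increase the loss. The loss is then at most $C$, and Pinsker's inequality yields
\begin{equation}\label{cont}
|\Risk(\hat\mu,\bM)-\Risk(\hat\mu,\bM')|\le C\sqrt{nD}\,\norm{\bM-\bM'}_\infty .
\end{equation}

All priors below have finite support. For a random $\bM$, \emph{side information} means a random element $W$ that, given $\bM$, is independent of all the $Y_e$ and of the sampling indicators. The corresponding Bayes risk is
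\[
\cB_p(W)=\frac1{nD}\sum_{e\in[n]\times\cJ}\E\Var(\mu_e\mid O^p_{-e},W).
\]
We write $\cB_p$ when $W$ is absent, and $\bar\cB_p$ when $\cJ=[D]$. These quantities are nonincreasing in $p$. By \eqref{cont}, a finite net approximates the worst-case risk uniformly over predictors. The minimax theorem for finite parameter sets then shows that $\cR_\bA(p)$ is the supremum of $\cB_p$ over priors on $\cC$ under which $\bA\bX$ is constant. The same argument applies to $\cF_\bA$.

We also use the variational bound
\begin{equation}\label{var}
I(\bM;G\mid W)\le\E\,\KL\{\mathrm{Law}(G\mid\bM,W)\,\|\,Q_W\},
\end{equation}
which holds for any family of distributions $Q_W$ depending only on $W$.

\section{PROOF OF THEOREM 1}\label{SB}

\begin{proof}
Let $k=qr$ and $h=\lfloor n/2\rfloor$. Since the risk is bounded, we may assume $k<h$. Fix a prior under which the column means of $\bX$ are constant. Then $\bB=\bA\bJ\bX$ is constant. We build a network that averages all rows, and then round it to a near-permutation without changing the calibration totals. Rounding inside a section of the cube is the device of \cite{BF,DT}. Here we must also control the information it reveals.

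\medskip\noindent\textit{Step 1: an averaging network.}
Take $K$ matchings of $[n]$, each with $h$ pairs, and call the pairs switches. For $x\in[-1,1]^h$, let $\bS_l(x)$ act on the $a$-th pair of the $l$-th matching by
\[
\frac12\begin{pmatrix}1+x_a&1-x_a\\1-x_a&1+x_a\end{pmatrix},
\]
and fix the unmatched coordinate if there is one. The product
\[
\bT(x^1,\ldots,x^K)=\bS_K(x^K)\cdots\bS_1(x^1)
\]
is doubly stochastic and affine in each $x^l$. Put $\bT_0=\bT(0,\ldots,0)$.

We choose the matchings as in randomized gossip \cite{Boyd}. The matrix $\bS_l(0)$ is an orthogonal projection of rank $n-h$ that fixes $\bone$. For a uniformly random matching, symmetry shows that its expectation acts on $\bone^\perp$ as the scalar $(n-h-1)/(n-1)\le1/2$. Independent matchings therefore give $\E\norm{\bT_0-\bJ}_F^2\le n2^{-K}$. Set
\[
\delta=(nD)^{-2},\qquad K=\lceil\log_2(n^3/\delta^2)\rceil\le C\log(nD),
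\]
and fix matchings for which $\norm{\bT_0-\bJ}_\infty\le\delta/n$.

\medskip\noindent\textit{Step 2: rounding the layers.}
Given $\bM$, we choose $x^1,\ldots,x^K$ in order so that
\begin{equation}\label{invariant}
\bA\,\bT(x^1,\ldots,x^l,0,\ldots,0)\,\bX=\bA\bT_0\bX\qquad\text{for all }l .
\end{equation}
The linear map $\bT\mapsto\bA\bT\bX$ has rank at most $k$. Once the earlier layers are chosen, the solutions $x^l$ of \eqref{invariant} thus form a linear subspace of $\R^h$ of codimension at most $k$. By Lemma~\ref{Lcube}, we can list $2^{h-k}$ faces of $[-1,1]^h$ of dimension $k$ that meet this subspace. Draw a face $F_l$ uniformly from the list, and let $x^l$ be a point of the intersection. The list and the point are selected by fixed rules.

Let $F=(F_1,\ldots,F_K)$. The cube has $\binom hk2^{h-k}$ faces of dimension $k$, while $H(F\mid\bM)=K\log2^{h-k}$. Hence
\begin{equation}\label{infoF}
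I(\bM;F)=H(F)-H(F\mid\bM)\le K\log\binom hk\le kK\log n .
\end{equation}

Each face leaves $k$ switches free and sets every other switch to the identity or a transposition. Replacing the free switches by identities produces $n$ paths through the network. Let the path that ends at output $i$ start at input $\pi(i)$, and call $i$ \emph{pure} if this path meets no free switch. The permutation $\pi$ and the set of pure outputs are functions of $F$. Every switch lies on two paths, so at most $2kK$ outputs are impure. The matrix $\bT=\bT(x^1,\ldots,x^K)$ has $T_{i\pi(i)}=1$ for pure $i$.

\medskip\noindent\textit{Step 3: exact calibration.}
Define $\bT'=(1-\delta)(\bT-\bT_0+\bJ)+\delta\bJ$. Its row and column sums equal one, and Step~1 gives $T'_{ij}\ge(1-\delta)T_{ij}\ge0$. By \eqref{invariant}, $\bA\bT'\bX=\bA\bJ\bX=\bB$. Assumption~\ref{A2} now provides $\bM'=[\bX',\bZ']\in\cC$, a function of $(\bM,F)$, such that
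\[
\bA\bX'=\bB,\qquad\norm{m'_i-m_{\pi(i)}}_\infty\le\Lambda\delta\quad\text{for pure }i .
\]
Obtain $\bM''$ from $\bM'$ by replacing each pure row $i$ with $m_{\pi(i)}$.

\medskip\noindent\textit{Step 4: comparison of the risks.}
Let $O'$ be a fresh sample at rate $p$ of the impure rows of $\bM'$, and let $G=(F,O')$. Compare $O'$ with a sample of zero rows in \eqref{var}. Together with \eqref{kl} and \eqref{infoF}, this gives
\begin{equation}\label{infoG}
I(\bM;G\mid O^p)\le I(\bM;G)\le kK\log n+U_\alpha\alpha^2kKpD .
\end{equation}
The first inequality holds because $G$ and $O^p$ are independent given $\bM$.

From $(O^p,G)$ we can assemble a sample of $\bM''$ at rate $p$. Apply to it any predictor for the class $\{\bM\in\cC:\bA\bX=\bB\}$. By \eqref{cont}, its risk at $\bM''$ exceeds its risk at $\bM'$ by at most $C/n$. For pure $i$, use its prediction at $(i,j)$ for the entry $(\pi(i),j)$ of the original problem. This prediction does not use the observation of that entry. The other rows, at most $2kK$ in number, contribute at most $CkK/n$ whatever we predict. Optimizing over the predictor gives
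\[
\cB_p(G)\le\cR_\bA(p)+CkK/n .
\]
Lemma~\ref{Lside} and \eqref{infoG} yield
\[
\cB_{(1+\eps)p}\le\cR_\bA(p)+\frac{CkK}{n}+\frac{CkK(\log n+pD)}{\eps pnD}.
\]
Taking the supremum over the prior completes the proof.
\end{proof}

\section{PROOF OF THEOREM 2}\label{SC}

\begin{proof}
The rows discarded in Section~\ref{SB} depend on $\bM$ and may carry most of the error. We now discard uniformly random rows instead, and use their positions to cancel the calibration totals.

Let $\rho=11\gamma$. If $\rho>1/4$, the claim is trivial for $C\ge44$, so assume $\rho\le1/4$. We have $\rho^2n\ge1331q\omega\ge8q\log(4q)$. Let $a_1,\ldots,a_n$ be the columns of $\bA$. Lemma~\ref{Labsorb} gives a set $S$ with $|S|\le3\rho n$ and coefficients such that
\[
a_j=\sum_{i\in S}c_{ij}a_i\quad(j\notin S),\qquad
\sum_{j\notin S}c_{ij}^2\le\nu^2:=\frac4{1331\,\omega}\quad(i\in S).
\]
Put $c_{ij}=0$ for $j\in S$. In part (a), fix a prior under which the mean row of $\bX$ is a constant $\bar x$. In part (b), fix any prior.

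\medskip\noindent\textit{Step 1: the calibrated matrix.}
Let $\pi$ be a uniform permutation of $[n]$. Put $\xi_j=1$ in part (a), and let the $\xi_j$ be independent uniform signs in part (b). The pair $\zeta=(\pi,\xi)$ is independent of $\bM$ and its sample. For any matrix $\bH$ with rows $h_1,\ldots,h_n$, define the linear maps
\[
\phi_i(\bH)=-\sum_{j}c_{ij}\xi_j(h_{\pi(j)}-h_\circ),\qquad i\in S,
\]
where $h_\circ$ is the mean row in part (a) and zero in part (b). Let $\bM'$ have rows $\xi_jm_{\pi(j)}$ for $j\notin S$ and $\phi_i(\bM)$ for $i\in S$. Then $\bA\bX'$ is a constant $\bB$, namely $(\sum_{j\notin S}a_j)\bar x\trans$ in part (a) and $\mathbf 0$ in part (b).

For fixed $c,f\in\R^n$ with averages $\bar c,\bar f$,
\begin{align*}
\E\Big\{\sum_jc_j(f_{\pi(j)}-\bar f)\Big\}^2&=\frac{\norm{c-\bar c\bone}_2^2\,\norm{f-\bar f\bone}_2^2}{n-1},\\
\E\Big(\sum_jc_j\xi_jf_{\pi(j)}\Big)^2&=\frac{\norm{c}_2^2\,\norm{f}_2^2}{n}\qquad\text{for uniform signs}.
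\end{align*}
Applying these identities to each column gives, in both parts,
\begin{equation}\label{second}
\E_\zeta\norm{\phi_i(\bH)}_2^2\le2\nu^2\norm{\bH}_F^2/n .
\end{equation}

\medskip\noindent\textit{Step 2: membership in the model.}
Let $\beta$ be the indicator of $\bM'\notin\cC$. We claim that
\begin{equation}\label{bad}
\PP(\beta=1\mid\bM)\le1/n .
\end{equation}
Fix $\bM$. On its row space define the norm $\norm{y}_\bM=\min\{\norm{t}_1:\bM\trans t=y\}$, in which every row has norm at most one. By Assumption~\ref{A3}, $\beta=0$ if $\norm{\phi_i(\bM)}_\bM\le1$ for all $i\in S$. Let the columns of $\bQ$ be an orthonormal basis of the column space of $\bM$. Then $\phi_i(\bM)=\bM\trans\bQ\,\phi_i(\bQ)$, and \eqref{second} gives
\[
\E\norm{\phi_i(\bM)}_\bM\le\sqrt n\,\E\norm{\phi_i(\bQ)}_2\le\nu\sqrt{2r}\le1/2 .
\]

Expose the pairs $(\pi(j),\xi_j)$ in decreasing order of $|c_{ij}|$. The completions of two outcomes at position $j$ can be coupled to differ only at $j$ and at one later position. They change $\phi_i(\bM)$ by at most $4|c_{ij}|$ in the norm $\norm{\cdot}_\bM$. For any function $\psi$ that is $1$-Lipschitz in this norm, Azuma's inequality therefore gives
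\begin{equation}\label{azuma}
\PP\{\psi(\phi_i(\bM))>\E\psi(\phi_i(\bM))+t\}\le\exp\{-t^2/(32\nu^2)\}.
\end{equation}
With $\psi=\norm{\cdot}_\bM$ and $t=1/2$, the bound is at most $e^{-2\omega}\le n^{-2}$. A union bound proves \eqref{bad}.

If $\cC=\cC_r$ and $\omega=1+\log(nD)$, we only need $\norm{\phi_i(\bM)}_\infty\le\alpha$, since the rank cannot increase. Apply \eqref{azuma} with $t=1$ and $\psi(y)=\pm y_l/\alpha$, for which the expectation is zero. The union bound is $2nDe^{-10\omega}\le1/n$, so \eqref{bad} holds again.

\medskip\noindent\textit{Step 3: the value of knowing $W=(\zeta,\beta)$.}
Fix an entry $e$ and a rate $t$, and write $O=O^t_{-e}$. Let
\[
f=\mu_e-\E(\mu_e\mid O),\qquad v=\E(f^2\mid O),\qquad\eta=\PP(\beta=1\mid O,\zeta).
\]
Given $(O,\zeta)$, the variable $f$ still has mean zero and variance $v$. Learning $\beta$ lowers its expected variance by $\{\E(f\beta\mid O,\zeta)\}^2/\{\eta(1-\eta)\}$, or by zero if $\eta\in\{0,1\}$. When $\eta\le1/2$, this is at most $2\E(f^2\beta\mid O,\zeta)$ by the Cauchy--Schwarz inequality. Otherwise it is at most $v\le2\eta v$. By \eqref{bad}, each of these two bounds has expectation at most $2\E f^2/n$. Thus
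\begin{equation}\label{rare}
\cB_t\le\cB_t(W)+4\cB_t/n .
\end{equation}

\medskip\noindent\textit{Step 4: the information in the new rows.}
If $\beta=0$, let $G$ be a fresh sample at rate $p$ of the rows $\phi_i(\bM)$, $i\in S$. If $\beta=1$, let $G$ be empty. Put $\tilde\mu_e=\E(\mu_e\mid O^p_{-e})$ and $\widetilde M_e=(g_j')^{-1}(\tilde\mu_e)$ for $e$ in column $j$. Then $\E\norm{\widetilde\bM-\bM}_F^2\le L_\alpha^{-2}nD\bar\cB_p$.

Apply \eqref{var} conditionally on $(W,O^p)$. When $\beta=0$, take as reference the law of a sample of the rows $\phi_i(\widetilde\bM)$, clipped to $[-\alpha,\alpha]$. Clipping only moves them closer to $\phi_i(\bM)$. Since $\zeta$ is independent of $\bM-\widetilde\bM$, \eqref{kl} and \eqref{second} give
\begin{equation}\label{infoS}
I(\bM;G\mid W,O^p)\le\frac{U_\alpha p}2\sum_{i\in S}\E\norm{\phi_i(\bM-\widetilde\bM)}_2^2\le C\rho\,pnD\,\bar\cB_p .
\end{equation}

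\medskip\noindent\textit{Step 5: comparison of the risks.}
When $\beta=0$, we can assemble a sample of $\bM'$ from $(O^p,W,G)$. In part (b), the sign of a parameter is changed by the reflection $y\mapsto2g_j'(0)-y$ of its observation. Apply any predictor for the class $\{\bM\in\cC:\bA\bX=\bB\}$, and undo the permutation and the reflections. This predicts the rows $\pi(j)$, $j\notin S$.

On the remaining rows use $\tilde\mu$. They form a uniform subset independent of $(\bM,O^p)$, so they cost at most $|S|\cB_p/n$. When $\beta=1$, use $\tilde\mu$ everywhere, which costs at most $\cB_p/n$ by \eqref{bad}. Therefore
\begin{equation}\label{simulate}
\cB_p(W,G)\le\cR_\bA(p)+(3\rho+1/n)\cB_p .
\end{equation}
Combine \eqref{rare} at $t=(1+\eps)p$ with Lemma~\ref{Lside}, \eqref{infoS} and \eqref{simulate}. As $1/n\le\gamma$, we obtain
\[
\cB_{(1+\eps)p}\le\cR_\bA(p)+C\gamma\eps^{-1}\bar\cB_p .
\]
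Taking the supremum over the respective priors proves (a) and (b).
\end{proof}

\section{PROOF OF THEOREM 3}\label{SD}

\begin{proof}
The upper bound holds because $\bB$ can be ignored. For the lower bound we may assume $11\gamma\le1/4$. Put $\eps=\sqrt\gamma$. For $t\in[0,\eps]$, let $O^{(t)}$ be a sample at rate $p_t=p+tp(1-p)$ with noise variance $1/(1+t)$, and define
\[
\cE_t(W)=\frac1{nD}\sum_e\E\Var(M_e\mid O^{(t)},W).
\]
This is nonincreasing in $t$, and $\cF_0(p)$ is the supremum of $\cE_0$ over priors.

\medskip\noindent\textit{Step 1: a Frobenius version of Theorem~\ref{T2}(b).}
For side information $(W,G)$, let
\[
\Phi(t)=I(G;O^{(t)}\mid W)=I(\bM;O^{(t)}\mid W)-I(\bM;O^{(t)}\mid W,G).
\]
Split $nD\{\cE_t(W)-\cE_t(W,G)\}$ into the nonnegative contributions $\Delta_{\rm obs}$ and $\Delta_{\rm mis}$ of the observed and the missing entries.

In a Gaussian channel, the derivative of mutual information in the noise precision is half the minimum mean squared error \cite{GSV}. Applied given the observed set, this shows that the change of precision contributes $\Delta_{\rm obs}/2$ to $\Phi'(t)$. By \eqref{russo} and \eqref{hellinger} with $V=1+\alpha^2$, the change of rate contributes
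\[
p(1-p)\sum_eI(G;Y_e\mid W,O^{(t)}_{-e})\ge\frac{p\,\Delta_{\rm mis}}{4V},
\]
because an entry is missing with probability $1-p_t\le1-p$. Hence
\[
\Phi'(t)\ge\frac{pnD}{4V}\{\cE_\eps(W)-\cE_0(W,G)\}.
\]
Integrating as in Lemma~\ref{Lside} gives
\[
\cE_\eps(W)\le\cE_0(W,G)+\frac{4V\,I(\bM;G\mid W,O^{(0)})}{\eps pnD}.
\]

Now use the construction for Theorem~\ref{T2}(b). The proofs of \eqref{rare}, \eqref{infoS} and \eqref{simulate} are unchanged when every estimator uses the whole sample. They give
\begin{gather*}
\cE_\eps\le\cE_\eps(W)+4\cE_\eps/n,\qquad I(\bM;G\mid W,O^{(0)})\le C\gamma\,pnD\,\cE_0,\\
\cE_0(W,G)\le\cF_\bA(p)+C\gamma\,\cE_0 .
\end{gather*}
Thus every prior on $\cC$ satisfies
\begin{equation}\label{frob}
\cE_\eps\le\cF_\bA(p)+C\gamma\eps^{-1}\cF_0(p).
\end{equation}

\medskip\noindent\textit{Step 2: a contraction inequality.}
We use the link between Poincar\'e constants and contraction under added Gaussian noise, as in \cite{KO}. Let $Y$ have a mixture law of $N(\theta,1)$ over $|\theta|\le\alpha$. By \cite[Theorem 1.2]{BGMZ}, $\Var\varphi(Y)\le C_0\E\varphi'(Y)^2$ for smooth $\varphi$, where $C_0=e^{4\alpha^2}$. Let $Y'=Y+\sqrt{C_0\eps}\,N$, with $N$ an independent standard normal variable.

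For bounded $\psi$, put $\varphi(y)=\E\{\psi(Y')\mid Y=y\}$. Then $\varphi'(y)=(C_0\eps)^{-1/2}\E\{N\psi(Y')\mid Y=y\}$, so $\varphi'(y)^2\le\Var\{\psi(Y')\mid Y=y\}/(C_0\eps)$. It follows that
\[
\Var\varphi(Y)\le\eps^{-1}\{\Var\psi(Y')-\Var\varphi(Y)\}.
\]
On centered functions, the operator $\psi\mapsto\varphi$ therefore has squared $L^2$ norm at most $1/(1+\eps)$. So does its adjoint, which means that
\begin{equation}\label{sdpi}
\Var\E\{f(Y)\mid Y'\}\le\Var f(Y)/(1+\eps)\qquad\text{for all }f\in L^2 .
\end{equation}

\medskip\noindent\textit{Step 3: removing the extra observations.}
Fix any prior, and define $\lambda\in(0,1)$ by $\lambda^{-2}=(1+\eps)(1+C_0\eps)$. Assumption~\ref{A3} gives $\lambda\bM\in\cC$. The sample $O^{(\eps)}$ of $\lambda\bM$, divided by $\lambda$, is a sample of $\bM$ at rate $p_\eps\le(1+\eps)p$ with noise variance $1+C_0\eps$.

Pass from the original sample of $\bM$ to this one by replacing one entry at a time. Condition on the observations of all other entries. The variable $Y$ at the entry being replaced then has a mixture law as in Step~2. For any $e$, let $f(Y)$ be the conditional mean of $M_e$. The old observation lowers the expected variance of $M_e$ by $p\Var f(Y)$. The new one lowers it by $p_\eps\Var\E\{f(Y)\mid Y'\}$, which is no larger by \eqref{sdpi}. Hence no replacement decreases the Bayes risk.

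Consequently $\cE_\eps$ for the prior of $\lambda\bM$ is at least $\lambda^2$ times $\cE_0$ for the prior of $\bM$. Applying \eqref{frob} to the former and taking the supremum gives
\[
\lambda^2\cF_0(p)\le\cF_\bA(p)+C\gamma\eps^{-1}\cF_0(p).
\]
Since $\lambda^2\ge1-(1+C_0)\eps$ and $\eps=\sqrt\gamma$, the theorem follows.
\end{proof}

\section{PROOF OF THEOREM 4}\label{SE}

\begin{proof}
For the lower bound, fix $u_1,\ldots,u_r$ with disjoint supports, each having $s/2$ entries $1$, $s/2$ entries $-1$ and all others zero. Let the coordinates of the $v_k$ be independent uniform signs. The column means vanish. Each nonzero entry of $\bM$ equals one of these signs up to a known sign, and each sign occurs in $2sr$ entries. At rate $2p$, the other occurrences are all missing with probability at least $\{1-2/(sr)\}^{2sr}\ge2^{-8}$. In that case the posterior variance is one. There are $srd$ nonzero target entries and $D=2d$, so $\cB_{2p}\ge2^{-9}sr/n$.

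For the upper bound, the Kashin--Garnaev--Gluskin theorem \cite{GG} provides $\bA\in\R^{q\times n}$ such that
\[
\norm{u}_2^2\le\Gamma\norm{u}_1^2\quad\text{whenever }\bA u=0,\qquad\Gamma=C_1\log(en/q)/q,
\]
with an absolute constant $C_1\ge1$. Put $\vartheta=\sqrt{s\Gamma}\ge n^{-1/2}$. Fix a prior with $\bA\bX=\bB$. For each matrix in its support, fix a representation \eqref{example} in which every $v_k$ has first coordinate $1$. Orthogonality of the $\chi_k$ gives
\[
\bB(\chi_k\otimes\bI_{n^2})=r(\bA u_k)v_k\trans .
\]
Thus $\bB$ determines which $k$ have $\bA u_k\ne0$, and it determines $v_k$ for those $k$. Call an index with $\bA u_k=0$ \emph{heavy} if $\norm{u_k}_1>s/\vartheta$, and \emph{light} otherwise. There are at most $\vartheta r$ heavy indices, and
\[
\sum_{k\text{ light}}\norm{u_k}_2^2\le\Gamma\cdot\frac s\vartheta\cdot sr=\vartheta sr .
\]

Let $G$ record the heavy indices, their vectors $v_k$, and all the $u_k$ rounded to multiples of $1/n$. Then
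\[
H(G)\le r\log2+\vartheta rn^2\log2+nr\log(2n+1)\le C\vartheta d .
\]
From $G$ and $\bB$, form $\widehat\bX$ by dropping the light terms in \eqref{example} and using the rounded $u_k$ in the others. The vectors $\chi_k\otimes v_k$ are orthogonal with squared norm $d$, so
\[
\norm{\widehat\bX-\bX}_F^2\le d(\vartheta sr+r/n)\le2d\vartheta sr .
\]
Hence $\bar\cB_0(G)\le2\vartheta sr/n$. Lemma~\ref{Lside}, applied between the rates $0$ and $p=1/(sr)$, gives
\[
\bar\cB_p\le\frac{2\vartheta sr}n+\frac{C\vartheta d}{pnD}\le\frac{C\vartheta sr}n .
\]
The prior and $\bB$ were arbitrary, which proves the claim.
\end{proof}

\section{AUXILIARY LEMMAS}\label{SF}

The first lemma exchanges side information for additional observations. Its proof adapts the perturbation argument of Montanari \cite{Montanari}, known as the pinning lemma.

\begin{lemma}\label{Lside}
Suppose that Assumption~\ref{A1} holds, and let $V=U_\alpha+U_\alpha^2\alpha^2$. For any side information $(W,G)$ and $0\le p<p'\le1$,
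\[
\cB_{p'}(W)\le\cB_p(W,G)+\frac{4V\,I(\bM;G\mid W,O^p)}{(p'-p)nD}.
\]
\end{lemma}

\begin{proof}
Let $\Phi(t)=I(G;O^t\mid W)$, which is at most $H(\bM)<\infty$. Summing over the observed set $\Omega$ gives $\Phi(t)=\sum_\Omega t^{|\Omega|}(1-t)^{nD-|\Omega|}I(G;Y_\Omega\mid W)$. Differentiation and the chain rule yield
\begin{equation}\label{russo}
\Phi'(t)=\sum_eI(G;Y_e\mid W,O^t_{-e}).
\end{equation}
Let $f_1,f_2$ be mixtures of the densities of column $j$ over parameters in $[-\alpha,\alpha]$. Each has second moment at most $V$ about $g_j'(0)$. By the Cauchy--Schwarz inequality, the squared difference of their means is at most
\[
\int\{y-g_j'(0)\}^2(\sqrt{f_1}+\sqrt{f_2})^2\ \int(\sqrt{f_1}-\sqrt{f_2})^2\le4V\KL(f_1\,\|\,f_2).
\]
Apply this to the laws of $Y_e$ given $(W,G,O^t_{-e})$ and given $(W,O^t_{-e})$. Their means are the two posterior means of $\mu_e$, so
\begin{equation}\label{hellinger}
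\E\Var(\mu_e\mid W,O^t_{-e})-\E\Var(\mu_e\mid W,G,O^t_{-e})\le4V\,I(G;Y_e\mid W,O^t_{-e}).
\end{equation}
By monotonicity in the rate, $4V\Phi'(t)\ge nD\{\cB_{p'}(W)-\cB_p(W,G)\}$ for $t\in[p,p']$. Finally, conditional independence gives
\[
\Phi(p')\le I(G;\bM\mid W)=\Phi(p)+I(G;\bM\mid W,O^p).
\]
Integrating over $[p,p']$ finishes the proof.
\end{proof}

\begin{lemma}[B\'ar\'any and Lov\'asz \cite{BL}]\label{Lcube}
Let $1\le k<h$. Every linear subspace of $\R^h$ of codimension at most $k$ meets at least $2^{h-k}$ closed $k$-dimensional faces of $[-1,1]^h$.
\end{lemma}

\begin{proof}
By \cite{BL}, a centrally symmetric simplicial polytope of dimension $m$ has at least $2^m$ facets. By polarity, a centrally symmetric simple one has at least $2^m$ vertices. A generic subspace of dimension $m=h-k$ misses all faces of the cube of dimension below $k$. Each vertex of its section with the cube then has exactly $m$ active constraints, and these determine it. The section is therefore simple, and distinct vertices lie in distinct $k$-faces. This proves the generic case.

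In general, approximate an $m$-dimensional subspace of the given one by generic subspaces. Along a subsequence they meet the same $2^m$ faces. These faces are compact, so the limit meets them too.
\end{proof}

\begin{lemma}\label{Labsorb}
Let $a_1,\ldots,a_n$ span a space of dimension $q\ge1$, and let $\rho\in(0,1)$ satisfy $\rho^2n\ge8q\log(4q)$. There are $S\subseteq[n]$ with $|S|\le3\rho n$ and numbers $c_{ij}$ such that
\[
a_j=\sum_{i\in S}c_{ij}a_i\quad(j\notin S),\qquad\sum_{j\notin S}c_{ij}^2\le\frac{4q}{\rho^3n}\quad(i\in S).
\]
\end{lemma}

\begin{proof}
Identify the span with $\R^q$. The statement is invariant under invertible linear maps, so we may use the position of Lewis \cite{Lewis}:
\[
a_i=w_i\theta_i,\qquad w_i\ge0,\qquad\norm{\theta_i}_2=1,\qquad\sum_iw_i\theta_i\theta_i\trans=\bI_q .
\]
The last identity is the first-order condition satisfied by the vectors $\bS a_i$ at a minimizer of $\sum_i\norm{\bS a_i}_2-\log|\det\bS|$. Taking traces gives $\sum_iw_i=q$.

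Let $\tau=q/(\rho n)$. Put in $S$ all indices with $w_i>\tau$, of which there are at most $\rho n$. Add each other index independently with probability $\rho$. By Markov's inequality, $|S|\le3\rho n$ with probability at least $1/2$.

Let $\bH=\sum_{i\in S}w_i\theta_i\theta_i\trans$, so that $\E\bH\succeq\rho\bI_q$. After its deterministic terms are split into pieces, $\bH$ is a sum of independent positive semidefinite matrices of norm at most $\tau$. For such a sum, the matrix Chernoff bound \cite{Tropp} gives
\[
\PP\{\lambda_{\min}(\bH)\le\rho/2\}\le q\exp\{-\rho/(8\tau)\}\le1/4 .
\]
We can thus fix $S$ with $|S|\le3\rho n$ and $\bH\succeq(\rho/2)\bI_q$. Set $c_{ij}=\theta_i\trans\bH^{-1}a_j$. Then $\sum_{i\in S}c_{ij}a_i=\bH\bH^{-1}a_j=a_j$. Since $w_j\le\tau$ outside $S$,
\[
\sum_{j\notin S}c_{ij}^2\le\tau\sum_jw_j(\theta_j\trans\bH^{-1}\theta_i)^2=\tau\norm{\bH^{-1}\theta_i}_2^2\le\frac{4\tau}{\rho^2}=\frac{4q}{\rho^3n}.\qedhere
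\]
\end{proof}

\end{document}
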